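\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{The exact bias of local adjustment in observational data with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much is lost when adjustment variables are sought only near the treatment and the outcome. Cheng et al.\ showed that nothing is lost by searching the adjacent variables, if the maximal ancestral graph (MAG) is amenable and all covariates are pretreatment. Later work removed the pretreatment assumption by searching the whole Markov blanket of the treatment, which can extend arbitrarily far in a sparse MAG. We prove a theorem for every MAG and every search region. Given bounds on the influence of hidden variables inside the region, the smallest worst-case bias of a subset of the region equals the probability that a back-door path survives a random deletion of nodes. Both earlier theorems are cases in which this probability is zero whatever the bounds. For a search of radius $r$, with at most $d$ spouses per node and influence at most $\eta$, the bias decays exponentially in $r$ if $(d-1)\eta<1$. If $(d-1)\eta>1$, no estimator confined to that radius has a worst-case error tending to zero. In linear models the decay is always exponential, and we find its best rate and constant in terms of an observable condition number.
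\end{abstract}

\section{Introduction}
An analyst who wants the effect of one gene on a disease may have thousands of other genes on record. She can examine and adjust for only a few, and the natural choice is those closest to the gene and the disease in the causal graph. She then needs to know whether the search went far enough, and how wrong the answer can be if it did not.

In this paper, we answer this question for a treatment $W$ and an outcome $Y$ in a maximal ancestral graph (MAG), which represents a causal system with hidden variables~\cite{rs}. A \emph{search region} is a set of observed variables, and any of its subsets may be used for adjustment.

Graphical criteria decide whether a set removes all bias~\cite{mc,perkovic}, and whether a given region contains such a set~\cite{zander}. Cheng et al.~\cite[Theorem 1]{cheng} proved that the nodes adjacent to $W$ or $Y$ always contain one, provided that the edge $W\to Y$ is visible and no covariate is a descendant of $W$ or $Y$. The second condition, the pretreatment assumption, excludes all mediators. Under it, Cheng et al.~\cite{ceels} and Li et al.~\cite{li} developed local counterparts of the data-driven search of Entner et al.~\cite{entner}.

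The strongest locality theorem we know without this assumption is due to Liu et al.~\cite[Theorem 1]{liu}: if an adjustment set exists, then one exists in the Markov blanket of $W$. However, the blanket follows chains of bi-directed edges to any length. It can contain almost every variable even when each node has only a few neighbours. None of these results measures the bias of a search that stops earlier.

The size of a bias is the subject of sensitivity analysis~\cite{rosenbaum,ch}, which usually takes as its input the total confounding left after adjustment. We derive that quantity from the graph and from properties of single variables. Greenland~\cite{greenland} and Ding and Miratrix~\cite{dm} found in small graphs that bias passing through a collider tends to be weak. Percolation bounds on information are known for observations that are independent given the hidden variables~\cite{pw,ab}; in our problem the observed variables also cause one another.

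The contributions of this paper are as follows.
\begin{itemize}
\item We determine the exact worst-case bias of the best subset of any search region in any MAG (Theorem~\ref{main}). We assume neither pretreatment, nor amenability, nor that an adjustment set exists. The theorems of Cheng et al.\ and Liu et al.\ follow, with no restriction on the hidden variables (Corollary~\ref{old}).
\item We find the threshold at which a search of bounded radius ceases to work (Theorem~\ref{radius}). Below it, in graphs of bounded degree, bias $\varepsilon$ is achieved by a set of size polynomial in $1/\varepsilon$, whatever the number of variables. The lower bound applies to all estimators.
\item We show that linear models have no such threshold, and we give the sharp bound at every radius (Theorem~\ref{linear}).
\end{itemize}
Like the theorem of Cheng et al., these are statements about a given MAG and population distributions. We report no experiments.

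\section{Preliminaries}
\subsection{Notation and basic definitions}
Let $\mathbf V$ be a finite set of observed variables. For a node $V$ of a MAG $\M$, the sets $Pa(V)$, $An(V)$, $De(V)$ and $Adj(V)$ contain its parents, ancestors, descendants and adjacent nodes. A node is its own ancestor and descendant. Nodes joined by $\leftrightarrow$ are \emph{spouses}. A walk may repeat nodes and a path may not. An interior node of a walk is a \emph{collider} if both of its edges have arrowheads at it, and a \emph{non-collider} otherwise. A \emph{collider path} has no non-colliders. The Markov blanket $MB(W)$ consists of the nodes joined to $W$ by collider paths. There is no selection bias.

\begin{definition}[Causal model]
A causal model consists of a DAG on $\mathbf V$ and finitely many independent, parentless hidden variables, together with a conditional density $f_V(v\mid pa,u)$ for each $V\in\mathbf V$. Here $pa$ and $u$ are the values of the observed and hidden parents of $V$ in the DAG.
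\end{definition}

Variables take values in standard Borel spaces, and densities are with respect to $\sigma$-finite measures. Faithfulness is not required. Hidden variables that have parents can be replaced by their own noise terms~\cite{evans}.

The \emph{mixed graph} $\G$ of a model has the directed edges between observed nodes, and has $V\leftrightarrow V'$ whenever $V$ and $V'$ share a hidden parent. An \emph{inducing path} is a collider path whose interior nodes are all ancestors of an endpoint.

\begin{definition}[MAG of a model~\cite{rs}]
Two nodes are adjacent in the MAG if $\G$ has an inducing path between them. The edge is $V\to V'$ if $V$ is an ancestor of $V'$ in $\G$, and is bi-directed if neither node is an ancestor of the other.
\end{definition}

The MAG and $\G$ have the same ancestral relations. Every MAG $\M$ is the MAG of its \emph{canonical DAG}, in which each bi-directed edge is replaced by a hidden common parent~\cite{rs}. We use visibility through the following characterisation.

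\begin{definition}[Visibility {\cite[Lemmas 9 and 10]{zhang}}]\label{visible}
An edge $V\to V'$ of $\M$ is invisible if $V$ and $V'$ share a hidden parent in some DAG whose MAG is $\M$. Otherwise it is visible.
\end{definition}

\subsection{Adjustment and its bias}
We assume throughout that $W\in An(Y)$, since otherwise the effect is zero. Until Section~\ref{sec:linear}, $W$ is binary. For $\bZ\subseteq\mathbf V\setminus\{W,Y\}$, put
\[
CE=\E(Y\mid do(W=1))-\E(Y\mid do(W=0)),\qquad
CE_{\bZ}=\E\big[\E(Y\mid W=1,\bZ)-\E(Y\mid W=0,\bZ)\big].
\]
Whenever we adjust for $\bZ$, we require $0<P(W=1\mid\bZ)<1$ almost surely. The set $\bZ$ is an \emph{adjustment set} if $p(y\mid do(w))=\E\,p(y\mid w,\bZ)$ in every model with MAG $\M$.

A \emph{back-door path} is a path from $W$ to $Y$ that does not start with a visible edge out of $W$~\cite{mc}. The MAG is \emph{amenable} if every edge $W\to V$ with $V\in An(Y)$ is visible. A \emph{mediator} is a node of $De(W)\cap An(Y)$ other than $W$ and $Y$. Write
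\[
\bN=An(Y)\setminus De(W).
\]
All parents of nodes in $\bN\cup\{W\}$ belong to $\bN$. We use one known fact~\cite{perkovic,zander}: if an adjustment set exists, then $\M$ is amenable, $\bN$ is an adjustment set, and $\bN$ blocks every path from $W$ to $Y$ that is not directed. The next lemma is a consequence; compare the D-SEP criterion of~\cite{mc}.

\begin{lemma}\label{collider}
Suppose an adjustment set exists. If a collider path lies in $An(Y)$ and starts at $W$ with an edge into $W$, then all its other nodes are in $\bN$.
\end{lemma}
\begin{proof}
Otherwise follow the path to the first node after $W$ that lies in $De(W)$, and continue along a directed path to $Y$. The result is a path that starts with an edge into $W$. Its colliders are in $\bN$ and its non-colliders are not, so $\bN$ does not block it.
\end{proof}

\subsection{The influence of hidden variables}
\begin{definition}[Hidden influence]\label{influence}
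A node $V$ has hidden influence at most $\eta$ if there is a measurable function $\theta_V(v,pa)\in[0,1]$ such that, for all $v,pa,u,u'$,
\[
f_V(v\mid pa,u')\ge(1-\theta_V(v,pa))\,f_V(v\mid pa,u),
\qquad
\int\theta_V(v,pa)f_V(v\mid pa,u)\,dv\le\eta .
\]
\end{definition}

Every node has hidden influence at most $1$. The definition places no limit on the effects of observed parents. If hidden parents change the density by a factor of at most $\Gamma$, in the manner of Rosenbaum's sensitivity model~\cite{rosenbaum}, we may take $\eta=1-1/\Gamma$.

Unbounded ratios are also allowed. Let $V=a(pa)+b(pa,u)+\epsilon$, with $\epsilon$ standard normal and $0\le b\le\delta$. At the realised value of $V$, the log density varies with $u$ by at most $\delta(|\epsilon|+\delta)$. Hence the hidden influence is at most $\delta+\delta^2$.

The following lemma is a version of the disagreement percolation bound of van den Berg and Maes~\cite{bm}. We prove the form that we need.

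\begin{lemma}\label{disagree}
Let $\mathcal A$ be a finite family of finite nonnegative factors $\phi_a$, each depending on a subset $\partial a$ of finitely many variables. Suppose $\phi_a(x')\ge(1-\theta_a)\phi_a(x)$ for all $x,x'$, where $\theta_a\in[0,1]$. For a set $S$ of variables, let $P_\alpha$ have density proportional to $\prod_a\phi_a$ with $S$ fixed at $\alpha$, whenever the total mass is finite and positive.

Keep each factor independently with probability $\theta_a$. For a variable $t$, let $\pi(\mathcal A,S)$ be the probability that $t$ is in $S$ or is joined to $S$ by a chain of kept factors in which consecutive factors share a variable. Then every $[0,1]$-valued function $h$ of $t$ satisfies
\[
|\E_\alpha h-\E_{\alpha'}h|\le\pi(\mathcal A,S).
\]
\end{lemma}
\begin{proof}
We use induction on $|\mathcal A|$. If $t\in S$, the bound is $1$. If $t\notin S$ and no factor meets $S$, the two expectations are equal.

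Otherwise choose a factor $a$ that meets $S$, and let $P'$ denote the laws formed without it. If $\theta_a<1$, then $\phi_a$ lies between two positive constants, so $P'_\alpha$ exists, and
\[
\frac{dP_\alpha}{dP'_\alpha}=\frac{\phi_a}{\E'_\alpha\phi_a}\ge1-\theta_a .
\]
This ratio depends only on $\partial a$. Hence $P_\alpha=(1-\theta_a)P'_\alpha+\theta_aQ_\alpha$, where $Q_\alpha$ is a mixture of laws $P'_\beta$ with $S\cup\partial a$ fixed at $\beta$. If $\theta_a=1$, the same holds without the first term. By induction,
\[
|\E_\alpha h-\E_{\alpha'}h|\le(1-\theta_a)\,\pi(\mathcal A\setminus\{a\},S)+\theta_a\,\pi(\mathcal A\setminus\{a\},S\cup\partial a).
\]
Conditioning on whether $a$ is kept shows that the right side equals $\pi(\mathcal A,S)$.
\end{proof}

\section{Local search for an approximate adjustment set}
\subsection{The Theorem}
Let $\bR\subseteq\mathbf V\setminus\{W,Y\}$ be a search region, and put $\bZ_\bR=\bR\cap\bN$. A node $V\in\bZ_\bR$ is \emph{enclosed} if $Pa(V)\subseteq\bZ_\bR$. Fix a number $\eta_V\in[0,1]$ for each enclosed node.

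\begin{definition}[Leak probability]
A leak is a back-door path of $\M$ that lies in $An(Y)$ and has no non-collider in $\bZ_\bR$. Delete each enclosed node $V$ independently with probability $1-\eta_V$. The leak probability $\pi(\bR)$ is the probability that some leak survives, that is, contains no deleted node.
\end{definition}

For $\bZ\subseteq\bR$, let $Bias(\bZ)$ be the supremum of $|CE_\bZ-CE|$ over all models with MAG $\M$ in which $Y\in[0,1]$ and each enclosed node $V$ has hidden influence at most $\eta_V$. The other nodes, including $W$ and $Y$, may depend on hidden variables without limit.

\begin{thm}[Exact bias of local search]\label{main}
For every MAG with $W\in An(Y)$, every search region $\bR$ and all bounds $\eta_V$,
\[
\min_{\bZ\subseteq\bR}Bias(\bZ)=Bias(\bZ_\bR)=\pi(\bR).
\]
\end{thm}

\begin{proof}
Steps 1--3 show that $Bias(\bZ_\bR)\le\pi(\bR)$. Steps 4 and 5 show that $Bias(\bZ)\ge\pi(\bR)$ for every $\bZ\subseteq\bR$.

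\medskip\noindent\textbf{1. The bias in one stratum.}
Fix a model and $w\in\{0,1\}$. Generate the hidden variables and $An(Y)$ as in the model, except that the children of $W$ read the constant $w$ in place of $W$. Call the resulting outcome $Y_w$. Then $Y_w$ has the law of $Y$ under $do(w)$, and $(W,\bZ_\bR)$ has its observational law. On $\{W=w\}$ the joint density is unchanged. So $m_w(t,z)=\E(Y_w\mid W=t,\bZ_\bR=z)$ satisfies $m_w(w,z)=\E(Y\mid W=w,\bZ_\bR=z)$.

Given $\bZ_\bR=z$, the remaining variables have density proportional to $\prod_{V\in An(Y)}f_V$, with the laws of the hidden variables as their reference measures. The variable $W$ occurs only in $f_W$. Apply Lemma~\ref{disagree} with $S=\{W\}$ and $h=Y_w$. For an enclosed node, $z$ fixes its value and its observed parents, so we can use the constant $\theta_V(z)$ of Definition~\ref{influence}. For all other factors use $\theta=1$. Writing $\pi_z$ for the connection probability in the lemma, we obtain, for almost every $z$,
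\begin{equation}\label{stratum}
|m_w(1,z)-m_w(0,z)|\le\pi_z .
\end{equation}
The number $\pi_z$ does not depend on $w$. With $e(z)=P(W=1\mid\bZ_\bR=z)$,
\[
CE_{\bZ_\bR}-CE=\int\Big\{(1-e(z))\big[m_1(1,z)-m_1(0,z)\big]+e(z)\big[m_0(1,z)-m_0(0,z)\big]\Big\}\,dP(z).
\]
Therefore
\begin{equation}\label{average}
|CE_{\bZ_\bR}-CE|\le\int\pi_z\,dP(z).
\end{equation}
If $\M$ is not amenable, some directed path from $W$ to $Y$ starts with an invisible edge. It is a leak without enclosed nodes, so $\pi(\bR)=1$ and the upper bound is proved. In Steps 2 and 3 we assume that $\M$ is amenable.

\medskip\noindent\textbf{2. A chain of factors gives a leak.}
Regard an enclosed node as deleted when its factor is not kept. Suppose that kept factors join $W$ to the outcome, and take a shortest chain
\[
W=x_0,\ f_{V_1},\ x_1,\ \dots,\ f_{V_k},\ x_k=Y .
\]
The $x_i$ are distinct and outside $\bZ_\bR$, the $V_i$ are distinct, and $V_1=W$. Each of $x_{i-1},x_i$ is $V_i$ or a parent of $V_i$ in the DAG. Concatenate the pieces $x_{i-1}\to V_i\leftarrow x_i$, omitting an edge when its ends coincide. Replace each passage through a hidden variable by a bi-directed edge. We obtain a walk from $W$ to $Y$ in the mixed graph $\G$ with the following property:
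\begin{quote}
$(*)$ It lies in $An(Y)$, starts with an edge into $W$, never returns to $W$, contains no deleted node, and meets $\bZ_\bR$ only in colliders.
\end{quote}

To transfer the walk to $\M$, enlarge $\G$ by the following rule until nothing changes. If $A\leftrightarrow B$, $A\in An(B)$, and a node $C\ne B$ has an edge into $A$, add an edge from $C$ into $B$ with the same mark at $C$.

This rule preserves ancestral relations. It also preserves the MAG. Indeed, on an inducing path we can replace the new edge by the two edges through $A$. The node $A$ is then a collider and an ancestor of $B$, hence of an endpoint. Removing loops from this walk gives an inducing path of the previous graph with the same endpoints.

Take a shortest walk satisfying $(*)$ in the enlarged graph. It is a path, since removing a loop preserves $(*)$. Consider an edge $A\leftrightarrow B$ on it with $A\in An(B)$.
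\begin{itemize}
\item We have $A\ne W$. Otherwise $W\to B$ would be invisible by Definition~\ref{visible}, contrary to amenability.
\item We have $A\notin\bZ_\bR$. Otherwise $A$ would be a collider, and the rule would supply an edge that skips $A$ and preserves the marks at both neighbours. This would shorten the path.
\end{itemize}
Now read the same sequence of nodes in $\M$. Only edges of the kind just considered change, each from $A\leftrightarrow B$ to $A\to B$. No arrowhead at $W$ or at a node of $\bZ_\bR$ is lost. The sequence is therefore a surviving leak.

\medskip\noindent\textbf{3. Averaging over the strata.}
Draw the hidden variables, and then the observed variables in a topological order. Immediately after drawing an enclosed node $V$, keep it with probability $\theta_V(v,pa)$, using a fresh coin. Given $\bZ_\bR=z$, these decisions are independent with probabilities $\theta_V(z)$. By Step 2, the right side of~\eqref{average} is at most the probability that a leak survives this experiment.

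Given everything drawn before $V$, the probability of keeping $V$ is $\int\theta_Vf_V\,dv\le\eta_V$. The same bound thus holds given only the earlier decisions. We can therefore couple the decisions, one at a time, with independent decisions of probabilities $\eta_V$ that keep every node kept in the experiment. Keeping more nodes cannot destroy a leak. This proves $Bias(\bZ_\bR)\le\pi(\bR)$.

\medskip\noindent\textbf{4. Two cases of the lower bound.}
In the remaining constructions, all variables that are not mentioned are constant.

Suppose that $\bZ$ contains a mediator. In the canonical DAG, take a directed path from $W$ to $Y$ through it. Let $W$ be a fair bit. Let the next node copy $W$ with error probability $\varepsilon>0$, and let the later nodes copy exactly. Then $CE=1-2\varepsilon$ and $CE_\bZ=0$, so $Bias(\bZ)\ge1$.

Suppose that $\bZ$ contains no mediator, and that $W\to C$ is invisible with $C\in An(Y)$. Take a DAG with MAG $\M$ in which $W$ and $C$ share a hidden fair bit. Let both copy this bit, and copy $C$ along a directed path to $Y$. Then $CE=0$ and $CE_\bZ=1$.

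\medskip\noindent\textbf{5. The remaining case.}
Let $\M$ be amenable and let $\bZ$ contain no mediator. Let $n$ be the number of leaks; we may assume $n\ge1$. Fix an integer $q\ge2$. We build a model on the canonical DAG by extending the parity constructions used to prove non-identifiability~\cite{sp}. Each enclosed node $V$ records an independent flag, which is \emph{on} with probability $\eta_V$. Nodes other than $W$ and $Y$ take tuples as values, so we can perform the following construction independently for each leak $\gamma$.

View $\gamma$ as a path in the canonical DAG. Its first edge is into $W$ by amenability. Its last edge is into $Y$ because it lies in $An(Y)$. Its colliders $C_1,\dots,C_k$ divide it into $k+1$ segments. Each segment has an interior source, from which the edges point towards both ends. The sources draw independent uniform \emph{keys} $K_0,\dots,K_k\in\mathbb Z_q$, and each key is copied to the interior nodes of its segment. No node of $\bZ_\bR$ stores a key.

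The collider $C_j$ records the \emph{message} $K_{j-1}-K_j$. If it is enclosed and its flag is off, it records $0$ instead. The message is copied along a fixed directed path from $C_j$ to $Y$, and is delivered to whichever of $W$ and $Y$ that path meets first. The nodes $W$ and $Y$ can then compute, respectively,
\[
s_\gamma=K_0-\sum(\text{messages delivered to }W),\qquad
s'_\gamma=K_k+\sum(\text{messages delivered to }Y).
\]
If all flags on $\gamma$ are on, the messages sum to $K_0-K_k$, and so $s_\gamma=s'_\gamma$. Set
\[
W=\mathbf 1\{s_\gamma=0\text{ for all }\gamma\},\qquad
Y=\mathbf 1\{s'_\gamma=0\text{ for some }\gamma\}.
\]

An enclosed node ignores its hidden parents when its flag is off. Taking $\theta_V$ to be the indicator that the flag is on shows that its hidden influence is at most $\eta_V$. No node uses the value of $W$, so $CE=0$.

Let $\mathcal F$ be the collection of all flags and messages. Adding a constant to all keys of $\gamma$ leaves $\mathcal F$ unchanged and adds that constant to $s_\gamma$ and $s'_\gamma$. Hence each $s'_\gamma$ is uniform, and given $\mathcal F$ the $s_\gamma$ are independent and uniform. It follows that $P(W=1\mid\mathcal F)=q^{-n}$, so $W$ is independent of $\mathcal F$. Since $\bZ$ is a function of $\mathcal F$,
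\begin{equation}\label{lower}
CE_\bZ=\E(Y\mid W=1)-\E(Y\mid W=0)\ \ge\ \pi(\bR)-\frac{n/q}{1-q^{-n}} .
\end{equation}
For the inequality, note that $Y=1$ whenever $W=1$ and some leak has all its flags on, and that $P(Y=1)\le n/q$. Letting $q\to\infty$ completes the proof.
\end{proof}

The two earlier locality theorems describe regions that have no leak.

\begin{cor}\label{old}
The set $\bZ_\bR$ is an adjustment set in each of the following cases.
\begin{enumerate}
\item[(a)] \emph{(Cheng et al.~\cite{cheng}.)} The edge $W\to Y$ is visible, $De(W)=\{W,Y\}$, and $\bR=(Adj(W)\cup Adj(Y))\setminus\{W,Y\}$.
\item[(b)] \emph{(Liu et al.~\cite{liu}.)} An adjustment set exists and $\bR=MB(W)\setminus\{Y\}$.
\end{enumerate}
\end{cor}
\begin{proof}
In (a), the node before $Y$ on a leak is an ancestor of $Y$, hence a parent, and it is not $W$. It would be a non-collider in $\bZ_\bR$. In (b), Lemma~\ref{collider} shows that a leak has a non-collider and that the first one is in $\bN$. That node is also in $MB(W)$, hence in $\bZ_\bR$.

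So there is no leak in either case, and $\pi_z=0$ by Step 2 even when every $\theta_V$ is $1$. Applying~\eqref{stratum} to indicator functions of $Y$ gives the adjustment formula.
\end{proof}

\noindent\textbf{Example.} Take $W\to C\to Y$ and $B\to C$. For $i=1,\dots,k$, add $W\leftrightarrow X_i\leftrightarrow X_i'\leftarrow B$, $X_i\to Y$ and $X_i'\to Y$. Every covariate except $B$ is adjacent to $W$ or $Y$. In this region the enclosed nodes are the $X_i$, and there is one leak through each. So the region contains no adjustment set, although $\bN$ is one. Its best subset has worst-case bias exactly $1-\prod_i(1-\eta_{X_i})$.

\subsection{Choosing the radius of the search}
For $r\ge1$, let $\bR_r$ contain the nodes other than $W,Y$ that are within $r$ edges of $W$ or $Y$. Put $\bZ_r=\bR_r\cap\bN$. Thus $\bR_1$ is the region of Cheng et al. Let $\bD$ consist of $W$ and the nodes joined to it by bi-directed paths in $An(Y)$.

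For an integer $d\ge2$ and $\eta\in(0,1]$, define
\[
a_0=1,\qquad a_k=\eta\big(1-(1-a_{k-1})^{d-1}\big),\qquad \rho_k=1-(1-a_k)^d .
\]
If each non-root node of the $d$-regular tree is kept independently with probability $\eta$, then $\rho_k$ is the probability that the root remains joined to depth $k$.

\begin{thm}[Search of radius $r$]\label{radius}
Consider models with $Y\in[0,1]$ whose MAG has an adjustment set, in which each node of $\bD$ has at most $d$ spouses in $\bD$ and each node of $\bD\setminus\{W\}$ has hidden influence at most $\eta$.
\begin{enumerate}
\item[(a)] Every such model satisfies $|CE_{\bZ_r}-CE|\le\rho_{r-1}$.
\item[(b)] For each $r\ge1$ and $\varepsilon>0$, two such models have the same MAG and the same distribution on $\bR_r\cup\{W,Y\}$, but causal effects that differ by at least $\rho_r-\varepsilon$. Hence every estimator based on the MAG and that distribution has worst-case error at least $\rho_r/2$.
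\end{enumerate}
\end{thm}

\begin{proof}
(a) By Lemma~\ref{collider}, a leak stays in $\bN$ from its second node up to and including its first non-collider. That non-collider is outside $\bZ_r$, so it is more than $r$ edges from $W$. The leak therefore begins with $W\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_r$ inside $\bD$, and $V_1,\dots,V_{r-1}$ are enclosed. Apply Theorem~\ref{main} with $\eta_V=\eta$ on $\bD$ and $\eta_V=1$ elsewhere. It remains to show that a bi-directed path of length $k$ from $W$ in $\bD$ survives with probability at most $\rho_k$.

In a graph of maximum degree $d$, let $V$ have at most $d-1$ neighbours. We claim that $V$ starts a path of $k$ kept nodes with probability at most $a_k$. This holds for $k=1$. For larger $k$, the node $V$ must be kept, and some neighbour must start a path of $k-1$ kept nodes in the graph without $V$. By induction and Harris's inequality~\cite{harris}, all neighbours fail with probability at least $(1-a_{k-1})^{d-1}$. This proves the claim. The same argument for the at most $d$ neighbours of $W$ gives $\rho_k$.

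(b) Construct a graph from three parts.
\begin{itemize}
\item Take the $d$-regular tree of depth $r$, with root $W$ and bi-directed edges. Add a node $B$ that is a parent of every leaf.
\item Add $W\to C\leftrightarrow E_1\leftrightarrow\dots\leftrightarrow E_r\leftarrow B$.
\item Add a node $H$ with $B\to H$. Join each non-root tree node, $C$ and each $E_i$ to $H$ by its own directed path of length $r+1$. Join $H$ to $Y$ by one more such path.
\end{itemize}
The node $B$ is more than $r$ edges from both $W$ and $Y$.

This graph is ancestral. To check maximality, consider a collider path with an interior node. Either its only interior node is $H$, between two parents of $H$, or its interior lies in one bi-directed component and its endpoints lie in that component or equal $B$. In neither case is an interior node an ancestor of an endpoint. So the graph is a MAG.

The edge $W\to C$ is visible, since confounding it would create an inducing path from a spouse of $W$ to $C$. A back-door path must leave the tree, and so has a tree node or $B$ as a non-collider. The region $\bN$ thus has no leak, and $\bN$ is an adjustment set.

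Apply the construction of Step 5 to the paths that run from $W$ down the tree to a leaf, then to $B$, then to $H$. Let $H$ play the role of $Y$, and give every non-root tree node a flag of probability $\eta$. Write $J$ for the bit computed at $H$, and $\mathbf X$ for the values of the non-root tree nodes. The only observed node that stores keys is $B$.

Flip $W$ with an independent, small positive probability. This makes $0<P(W=1\mid\bN)<1$, so the full distribution identifies the effect. The variable $W$ remains independent of $\mathbf X$. By the calculation in~\eqref{lower}, if we take $q$ large and then the flip probability small,
\begin{equation}\label{gap}
\E(J\mid W=1)-\E(J\mid W=0)\ge\rho_r-\varepsilon .
\end{equation}

Next place fresh hidden fair bits $U_0,\dots,U_{r-1}$ on the bi-directed edges from $C$ to $E_r$, and store a further fair bit $U_r$ in $B$. Put $C=W\oplus U_0$ and $E_i=U_{i-1}\oplus U_i$. All the added directed paths copy their initial values, so $Y=H$.

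The two models differ only at $H$. In the first, $H=J$, and $CE=0$. In the second, $H$ recovers the treatment as $C\oplus E_1\oplus\dots\oplus E_r\oplus U_r$. It then draws a bit from the first model's conditional law of $J$ given that treatment and $\mathbf X$. Since $W$ is independent of $\mathbf X$, the effect in the second model is the left side of~\eqref{gap}.

The law of $(W,\mathbf X,H)$ is the same in both models. In both, $(C,E_1,\dots,E_r)$ is uniform and independent of $(W,\mathbf X,H)$. Every remaining node except $B$ is a copy of one of these variables. So the distributions agree on $\mathbf V\setminus\{B\}$, which contains $\bR_r\cup\{W,Y\}$.
\end{proof}

Since $\rho_r\ge\eta\rho_{r-1}$, adjusting for $\bZ_r$ is optimal among all estimators of radius $r$, up to the factor $2/\eta$. Put $m=(d-1)\eta$. The standard estimates for the survival of a branching process~\cite{an} give the following behaviour of the best worst-case error, for fixed $d$ and $\eta$.

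\begin{center}
\begin{tabular}{ll}
\hline
Regime & Error at radius $r$\\
\hline
$m<1$ & $\Theta(m^r)$\\
$m=1$, $d\ge3$ & $\Theta(1/r)$\\
$m>1$ & bounded away from zero\\
\hline
\end{tabular}
\end{center}

Suppose that $m<1$ and every node has at most $\Delta\ge2$ neighbours. Bias $\varepsilon$ is then reached at radius $O(\log(1/\varepsilon))$, with $O(\varepsilon^{-\log\Delta/\log(1/m)})$ adjustment variables. Neither quantity depends on the total number of variables.

Part (b) also explains the form of our results. It shows that, once mediators are allowed, no fixed radius gives zero bias. With $\eta=1$ we have $\rho_r=1$, so some restriction on the model is needed even for an approximation.

\subsection{Causal effect estimation in linear models}\label{sec:linear}
Hidden influence is a sensitivity parameter that the user must supply. In linear models it can be replaced by a function of the observed covariance matrix.

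Let all variables, including $W$, be real and centred. Let them follow linear structural equations with independent errors and a positive definite covariance matrix. Write $\beta$ for the total effect of $W$ on $Y$, and $\beta_\bZ$ for the coefficient of $W$ in the regression of $Y$ on $(W,\bZ)$. Conditional variances and standard deviations below are those of linear regression residuals. We may assume normal errors, since this changes none of these quantities.

Let $\epsilon_V$ be the residual of $V$ regressed on $Pa(V)$. The residuals of two distinct nodes are uncorrelated unless the nodes are spouses in $\M$~\cite[Section 8]{rs}. Let $\Omega$ be the correlation matrix of $(\epsilon_V)_{V\in\bD}$, and let $\kappa$ be the ratio of its largest and smallest eigenvalues.

\begin{thm}[Linear models]\label{linear}
Suppose an adjustment set exists, and put $\tau=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For every $r\ge1$, whatever the degrees of the nodes,
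\begin{equation}\label{lin}
|\beta_{\bZ_r}-\beta|\le\frac{2\tau^r}{1-\tau^{2r}}\cdot\frac{\sd(Y\mid W,\bZ_r)}{\sd(W\mid\bZ_r)} .
\end{equation}
For every $\kappa>1$ and $r\ge1$, the factor $2\tau^r/(1-\tau^{2r})$ is the smallest possible.
\end{thm}

The proof combines the omitted variable inequality~\cite{ch} with the Chebyshev argument used for conjugate gradients and for inverses of sparse matrices~\cite{greenbaum,dms}.

\begin{proof}
\textbf{1. The bound.} By Lemma~\ref{collider}, $\bD\setminus\{W\}\subseteq\bN$. For $v\in\mathbb R^{\bD}$, write $L(v)=\sum_Vv_V\epsilon_V/\sd(\epsilon_V)$, so that $\Var L(v)=v^\top\Omega v$. Let $b$ have entry $1/\sd(\epsilon_W)$ at $W$ and zeros elsewhere, and put $\xi=L(\Omega^{-1}b)$.

The residuals of the nodes in $\bN$ span the same space as those nodes. Hence $\xi$ lies in the span of $(W,\bN)$, is uncorrelated with $\bN$, and has $\Cov(\xi,W)=1$. It follows that $\Cov(\xi,Y)=\beta_\bN=\beta$.

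Let $\xi_r$ be the projection of $\xi$ on the span of $(W,\bZ_r)$. It is uncorrelated with $\bZ_r$ and has covariance $1$ with $W$. So $\Cov(\xi_r,Y)=\beta_{\bZ_r}$ and $\Var\xi_r=1/\Var(W\mid\bZ_r)$. Put $\delta=\sd(\xi-\xi_r)$. Since $\xi-\xi_r$ is uncorrelated with $(W,\bZ_r)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|\beta-\beta_{\bZ_r}|=|\Cov(\xi-\xi_r,Y)|\le\delta\,\sd(Y\mid W,\bZ_r).
\end{equation}

If $p$ is a polynomial of degree less than $r$, then $p(\Omega)b$ is supported within $r-1$ bi-directed edges of $W$. Those nodes and their parents lie in $\bZ_r\cup\{W\}$. So $L(p(\Omega)b)$ lies in the span of $(W,\bZ_r)$, and
\[
\delta^2\le b^\top\big(I-\Omega p(\Omega)\big)^2\Omega^{-1}b\le\max_\lambda\,(1-\lambda p(\lambda))^2\,\Var\xi ,
\]
where $\lambda$ ranges over the eigenvalues of $\Omega$. If $\kappa=1$, then $p=1$ gives $\delta=0$. Otherwise let $T_r$ be the Chebyshev polynomial of degree $r$, let $\lambda_-,\lambda_+$ be the extreme eigenvalues, and choose $p$ by
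\[
1-\lambda p(\lambda)=\frac1c\,T_r\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big),
\qquad c=T_r\Big(\frac{\kappa+1}{\kappa-1}\Big)=\frac{\tau^{-r}+\tau^r}{2}.
\]
Then $c^2\delta^2\le\Var\xi=\Var\xi_r+\delta^2$. Thus $\delta\,\sd(W\mid\bZ_r)\le(c^2-1)^{-1/2}=2\tau^r/(1-\tau^{2r})$, and~\eqref{cs} gives~\eqref{lin}.

\medskip\noindent\textbf{2. Sharpness.} Use the MAG of Theorem~\ref{radius}(b), with the tree replaced by a path $W=V_0\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_r$. The same checks show that it has an adjustment set and that $B\notin\bR_r$.

Let $P$ be the transition matrix of simple random walk on this path, and let $\Lambda$ be the diagonal matrix of its degrees. Put
\[
a=\frac{\kappa-1}{\kappa+1},\qquad \Omega=I+a\Lambda^{1/2}P\Lambda^{-1/2}.
\]
This matrix is symmetric and tridiagonal with unit diagonal. Its extreme eigenvalues are $1\pm a$, with ratio $\kappa$. For small $s>0$, the Cholesky factor of $\Omega-sI$ is bidiagonal. Hence errors $\epsilon_0,\dots,\epsilon_r$ with covariance $\Omega$ can be generated from private noise and one hidden variable for each bi-directed edge.

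By the Chebyshev recurrence, $g_j=(-1)^jT_{r-j}(1/a)$ satisfies $((I+aP)g)_j=0$ for $1\le j\le r$. So column $0$ of $K=\Omega^{-1}$ is proportional to $\Lambda^{1/2}g$, which gives $|K_{r0}|/K_{00}=1/c$. By symmetry, $K_{rr}=K_{00}$. The partial correlation of $\epsilon_0$ and $\epsilon_r$ given the other errors therefore has absolute value $1/c$.

Let $B$ be an independent standard normal variable. Set $V_j=\epsilon_j$ for $j<r$, and $V_r=\epsilon_r+tB$. Let the $E_i$ be independent noise. Let every remaining node except $H$ copy its single observed parent, with independent noise of variance $\sigma^2$. The set $\bZ_r$ consists of $V_1,\dots,V_r$, noisy copies of them, and variables independent of all these and of $W$. Hence, as $t\to\infty$,
\[
\delta^2\Var(W\mid\bZ_r)=\frac{\Var(W\mid\bZ_r)}{\Var(W\mid\bN)}-1\ \longrightarrow\
\frac{\Var(\epsilon_0\mid\epsilon_1,\dots,\epsilon_{r-1})}{\Var(\epsilon_0\mid\epsilon_1,\dots,\epsilon_r)}-1=\frac1{c^2-1}.
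\]

For fixed $t$, the variable $\xi-\xi_r$ is a linear combination of $W,V_1,\dots,V_r,B$ that does not depend on $\sigma$. Let $H$ apply that combination to the copies it receives and to $B$, and add noise of variance $\sigma^2$. Then $Y\to\xi-\xi_r$ in mean square as $\sigma\to0$, so both sides of~\eqref{cs} tend to $\delta^2$. Letting $\sigma\to0$ and then $t\to\infty$ proves sharpness.
\end{proof}

\section{Conclusion}
Local search is useful only if the confounding beyond its reach is small. We have shown that, in any MAG, the worst-case bias of the best subset of a search region is exactly its leak probability. The adjacency theorem of Cheng et al.\ and the Markov blanket theorem of Liu et al.\ are cases with no leak. When mediators are present, a search of radius $r$ has exponentially small bias below the threshold $(d-1)\eta=1$, and no estimator of that radius has vanishing worst-case error above it. In linear models the bias decays exponentially for every finite condition number.

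Two questions remain. Our upper bounds apply to models with a uniform likelihood ratio bound $\Gamma$, but our extremal models are not of that kind, so the threshold for that smaller class may be higher. It also remains to combine these bounds with the error of learning the graph from a finite sample.

\end{document}
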